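\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\at}[1]{^{(#1)}}

\title{A Two-Thirds Law for Calibrated Artificial to Spiking Conversion of Smooth Mean-Field Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration is used to convert Physics-Informed Neural Networks (PINNs) to Spiking Neural Networks (SNNs), but its analysis has not shown how small the error can be made. We determine the worst-case answer, up to logarithmic factors, for networks of width $N$ and bounded depth with a smooth non-affine activation and weights of size $O(1/N)$ after the first layer (mean-field scaling). Inputs lie in $[0,1]^d$ and may pass through a smooth feature map of polylogarithmic size. Every weight is kept, and every neuron becomes one integrate-and-fire neuron with its own threshold, bias, initial potential and bounded spike value. The optimal uniform error within $T$ time steps is
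\[
N^{-\frac12-\frac1{2d}}\,T^{-\frac23}+N^{-\frac12-\frac3{2d}}+N^{-1}.
\]
The upper bound holds for the exact spiking dynamics. The lower bound needs only one hidden layer. For $d\ge2$ it uses the feature map; with raw coordinates we prove it with $d-1$ in place of $d$, up to an arbitrarily small power of $N$. In particular, separable PINNs in this scaling convert in a single time step with error nearly $1/N$, in any fixed dimension.
\end{abstract}

\section{Introduction}
PINNs \cite{raissi} represent solutions of differential equations by networks with smooth activations such as $\tanh$. Running them on neuromorphic hardware requires turning a trained Artificial Neural Network (ANN) into an SNN. This is demanding, since regression has no classification margin to absorb the conversion error.

Zhang et al.\ \cite{zhang} proposed to replace each neuron of a PINN by an integrate-and-fire (IF) neuron and then to calibrate. They bounded the output error by a weighted sum of the local errors of the layers. In their experiments the error first fell with the number of time steps $T$, then levelled off, and was usually smaller for wider networks. This leaves open the main question: \emph{how accurate can a calibrated conversion be, for a given width and latency?}

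Local errors cannot answer it. Under a constant input, the firing rate of an IF neuron is a staircase approximation of a clipped linear function. It stays a fixed distance from $\tanh$ however large $T$ is. An accurate conversion must therefore make the errors of different neurons cancel. We find how much cancellation is possible.

We work with networks of bounded depth in the mean-field scaling \cite{mei}, with $d$ input variables. Apart from bounds on their size, the weights are arbitrary and may come from any training procedure. Our contributions are the following.
\begin{enumerate}
\item For every $C^3$ activation, we construct a calibration that changes no weight, adds no neuron, and has uniform error at most
\begin{equation}\label{eq:rate}
\Err_d(N,T)=N^{-\frac12-\frac1{2d}}\,T^{-\frac23}+N^{-\frac12-\frac3{2d}}+N^{-1}
\end{equation}
up to logarithmic factors (Theorem~\ref{thm:upper}). Even at $T=1$ this is below the Monte Carlo rate $N^{-1/2}$.
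\item For smooth non-affine activations, no calibration with bounded spike values improves on \eqref{eq:rate} by more than a logarithmic factor in the worst case, when input features of polylogarithmic size are allowed. For raw coordinates we obtain a lower bound with the same power of $T$ and with $d-1$ in place of $d$ (Theorem~\ref{thm:lower}).
\item Separable PINNs in this scaling convert in one time step with error $1/N$, up to logarithms (Corollary~\ref{cor:spinn}).
\end{enumerate}
We also give a simpler and weaker guarantee for $\tanh$ networks under operator norm bounds, when the weights may be recalibrated too (Proposition~\ref{prop:spectral}).

\section{Related Work}
\paragraph{SNN conversion and calibration:} Rate-based conversion matches ReLU activations to firing rates \cite{rueckauer}. Its error consists of clipping, flooring, and an unevenness term caused by the order in which spikes arrive \cite{bu}. Li et al.\ \cite{li21,li22} introduced layerwise calibration and chose thresholds by balancing clipping against flooring. Zhang et al.\ \cite{zhang} carried the layerwise error bound over to smooth activations. These analyses give no rate in the width and no lower bound over calibrations. Other treatments of general activations change the neuron model \cite{stockl,oh,jia}. The approximation theorems of Nguyen et al.\ \cite{nguyen} design a new spiking network for each target function.

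\paragraph{Cancellation across neurons:} Random tuning curves with least-squares decoders are the basis of the Neural Engineering Framework \cite{nef}, where a population of neurons encodes each signal. Here each pre-activation is seen by only one neuron. For the quantization of weights, errors that decay with width are proved in \cite{saab}.

\paragraph{Shallow approximation:} The exponents $\frac12+\frac1{2d}$ and $\frac12+\frac3{2d}$ are known for shallow Heaviside and ReLU networks on their variation spaces \cite{matousek,ma,siegel}. Those results choose the weights freely. We keep the weights of a deep network and follow its spiking dynamics. To our knowledge, the exponent $\frac23$ that connects the two rates is new. The scheme of removing a constant fraction of the terms in each round comes from \cite{matousek,siegel}.

\paragraph{Sampling and selection:} Lemma~\ref{lem:select} is a variant of the Shapley--Folkman lemma \cite{starr} with additional concentration bounds. Its proof combines leverage-score quadrature \cite{bach} with the observation that changing a few rows of a matrix makes all leverage scores small \cite{cohen}. The projection in Proposition~\ref{prop:spectral} is in the spirit of spectral pruning \cite{suzuki}.

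\section{Method}
\subsection{SNN conversion setup}
Let $\Omega=[0,1]^d$ and let $\gamma:\Omega\to\R^D$ be a fixed feature map, such as a Fourier embedding. We speak of \emph{raw coordinates} when $\gamma(x)=x$. The ANN has $L$ hidden layers of width $N$ and activation $f$:
\[
z\at1=W\at1\gamma(x)+b\at1,\qquad h\at l=f(z\at l),\qquad z\at{l+1}=W\at{l+1}h\at l+b\at{l+1},\qquad u=z\at{L+1}.
\]
For $B\ge1$ and $\Lambda\ge2$, we call it \emph{$(B,\Lambda)$-regular} if
\begin{itemize}
\item $|W\at l_{ij}|\le B/N$ and $|b\at l_i|\le B$ for $2\le l\le L+1$;
\item each $z_i\at1$ is $C^2$ on $\Omega$, with $|z_i\at1|\le B$ and first and second partial derivatives bounded by $\Lambda$;
\item $D$ and the output dimension are at most $\Lambda$.
\end{itemize}
With raw coordinates and a fixed number of outputs, $\Lambda$ can be taken constant.

An IF neuron has a threshold $\theta>0$, a bias shift $a\in\R$, an initial potential $\theta\phi$ with $\phi\in[0,1)$, and a spike value $\beta\in\R$. At step $t=1,\dots,T$ it receives an input $\zeta(t)$ and adds $\zeta(t)-a$ to its potential. If the potential is then at least $\theta$, it emits $s(t)=\beta$ and subtracts $\theta$. Otherwise it emits $s(t)=0$. The converted network is
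\[
\zeta\at1(x,t)=z\at1(x),\qquad \zeta\at{l+1}(x,t)=W\at{l+1}s\at l(x,t)+b\at{l+1},\qquad \bar u(x)=\frac1T\sum_{t=1}^T\zeta\at{L+1}(x,t).
\]
Bars denote time averages. A \emph{calibration} is a choice of $(\theta,a,\phi,\beta)$ for every hidden neuron, independent of $x$ and $t$. Its \emph{error} is $\sup_{x\in\Omega}\|\bar u(x)-u(x)\|_\infty$. Spikes are binary events, and $\beta$ is a fixed gain on the outgoing synapses. Unlike in \cite{li21,li22}, it is not tied to the threshold.

\subsection{Calibration by cancellation}
We first describe the construction informally. Give each neuron a random bias shift and initial potential, and a spike value chosen so that its expected output is $f$. To first order, the output error is then a sum of centered neuron errors, weighted by the gradients of $u$. A ridge regression on the spike values cancels this sum on a grid with almost $N$ nodes, hence with mesh about $\rho=N^{-1/d}$.

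Two errors remain between the nodes. A neuron is unsaturated with probability of order $\theta$, and then has flooring error $1/T$. One of its two clipping corners crosses a given cell with probability of order $\rho$, and then its interpolation error is $\rho/\theta$. The variance per neuron is about
\[
\frac{\theta}{T^2}+\frac{\rho^3}{\theta^2},\qquad\text{which suggests}\qquad \theta=\min\{1,\,N^{-1/d}T^{2/3}\}.
\]
Averaging over $N$ neurons gives the first two terms of \eqref{eq:rate}. The proof must also treat neurons whose errors the others cannot cancel, and the fluctuating currents in deeper layers.

\subsection{Optimal rates for general activation functions}
\begin{theorem}\label{thm:upper}
Let $f\in C^3(\R)$. There is $C=C(f,d,L,B)$ such that, for $N\ge3$ and $1\le T\le N$, every $(B,\Lambda)$-regular network has a calibration with all $|\beta|\le C$ and error at most
\[
C(\Lambda\log N)^C\,\Err_d(N,T).
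\]
\end{theorem}
Nothing is lost by taking $T\le N$, since $\Err_d(N,N)\le2\Err_d(N,T)$ for every $T$.

\begin{theorem}\label{thm:lower}
Let $f\in C^\infty(\R)$ be non-affine. There is $B=B(f,d)$ with the following property. For every $A\ge1$ there are $c,C,N_0>0$ such that, for all $N\ge N_0$ and $T\ge1$:
\begin{enumerate}
\item[(i)] For some $(B,C\log^4N)$-regular network with one hidden layer, every calibration with all $|\beta|\le A$ has error at least $c\,\Err_d(N,T)/\sqrt{\log N}$.
\item[(ii)] Let $d\ge2$ and $0<\epsilon\le1$, and let $c,N_0$ depend also on $\epsilon$. For some $(B,C)$-regular network with one hidden layer and raw coordinates, every such calibration has error at least $cN^{-\epsilon}\Err_{d-1}(N,T)$.
\end{enumerate}
\end{theorem}

The bound on spike values in Theorem~\ref{thm:upper} does not depend on $\Lambda$, so Theorem~\ref{thm:lower} applies with $A$ equal to that bound. Thus, over $(B,C\log^4N)$-regular networks with at most $L$ hidden layers, the worst-case error of the best bounded calibration is $\Err_d(N,T)$ up to a power of $\log N$.

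Hidden weights of the common size $N^{-1/2}$ are not covered by these theorems. For them we have the following statement, for which we do not claim optimality. Matrix norms are operator norms.

\begin{proposition}\label{prop:spectral}
Let $f=\tanh$, $\|W\at l\|\le B$ for $2\le l\le L$, and $\|W\at{L+1}\|\le B/\sqrt N$. Let $\mu$ be an input distribution, and let $P_1,\dots,P_L$ be orthogonal projections of rank at most $k$ with $\int\|(I-P_l)h\at l\|_2^2\,d\mu\le N\epsilon^2$. After replacing each $W\at{l+1}$ by $W\at{l+1}P_l$ and adjusting the biases, some calibration with $T=1$ satisfies
\[
\|\bar u-u\|_{L^2(\mu)}\le C(L,B)\big(\sqrt{k/N}+\epsilon\big).
\]
With raw coordinates and $\|W\at1\|\le B\sqrt N$, there are always projections that make this at most $C(d,L,B)N^{-1/(d+2)}$.
\end{proposition}

The proofs are in the Appendix.

\section{Results}
\subsection{Function regression}
Take $u(x)=N^{-1}\sum_{i=1}^N\tanh(x)$ on $[0,1]$, a network of identical neurons. A deterministic rule that calibrates each neuron from its own input and target gives all of them the same parameters. This includes minimizing each neuron's local error. By Lemma~\ref{lem:one}, the error of such a rule is at least a positive constant, for every $N$ and $T$. Theorem~\ref{thm:upper} gives error $O((\log N)^C/N)$ at $T=1$.

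\subsection{PINNs}
If a regular PINN approximates a solution uniformly to accuracy $\epsilon_0$, then its conversion has accuracy $\epsilon_0+C(\Lambda\log N)^C\Err_d(N,T)$. Here $d$ counts the space and time variables of the equation. Table~\ref{tab:rates} lists the rates.

\begin{table}[h]
\centering
\caption{The rate $\Err_d(N,T)$, up to constants.}\label{tab:rates}
\begin{tabular}{c|ccc}
\toprule
$d$ & Before the floor & Floor & Steps to reach the floor\\
\midrule
$1$ & -- & $N^{-1}$ & $1$\\
$2$ & $N^{-3/4}T^{-2/3}$ & $N^{-1}$ & $N^{3/8}$\\
$3$ & $N^{-2/3}T^{-2/3}$ & $N^{-1}$ & $N^{1/2}$\\
$\ge4$ & $N^{-(d+1)/(2d)}T^{-2/3}$ & $N^{-(d+3)/(2d)}$ & $N^{3/(2d)}$\\
\bottomrule
\end{tabular}
\end{table}

The exponent $\frac23$ is not a loss against the familiar $1/T$ behavior. Until the floor is reached, the first term of \eqref{eq:rate} is at most $N^{-1/2}T^{-1}$, the size of an average of $N$ independent flooring errors. A floor that falls with width agrees qualitatively with the experiments of \cite{zhang}, although those networks are small and need not satisfy our assumptions.

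\subsection{Separable PINNs}
A separable PINN \cite{cho} has the form $u(x)=\sum_{q=1}^k\prod_{j=1}^du_{j,q}(x_j)$, where $(u_{j,q})_{q\le k}$ are the outputs of a subnetwork with one input variable. We convert the subnetworks and form the products in ordinary arithmetic at the readout.

\begin{corollary}\label{cor:spinn}
If $f\in C^3$ and every subnetwork is $(B,\Lambda)$-regular with width $N\ge3$ and $L$ hidden layers, then some calibration with $T=1$ has error at most $C(\Lambda\log N)^C/N$, where $C=C(f,d,L,B)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} to each subnetwork, with $\Err_1(N,1)\le3/N$. All factors are bounded before and after conversion, and $k\le\Lambda$.
\end{proof}
The power of $N$ does not depend on $d$, and each neuron fires at most once.

\section{Conclusion}
For smooth mean-field networks of bounded depth with polylogarithmic input features, calibration with bounded spike values has worst-case error $\Err_d(N,T)$ up to logarithms. Time steps reduce this error like $T^{-2/3}$, down to a floor set by the width. The rate is reached by cancelling errors across neurons, with thresholds that depend on both width and latency.

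The results are asymptotic. The constants are not optimized and grow with depth, and we make no claim about energy use on hardware. For raw coordinates and $d\ge2$, a gap remains between $\Err_{d-1}$ and $\Err_d$. The optimal rates for unbounded spike values and for hidden weights of size $N^{-1/2}$ are also open.

\section*{Appendix}
\subsection*{A. The upper bound}
In this part, constants $C$ depend only on $f,d,L,B$, and $X\lesssim Y$ means $X\le C(\Lambda\log N)^CY$. Fix $R=R(f,L,B)$ such that $|z_i\at l|\le R-1$ in all layers. Let $g\in C^3(\R)$ equal $f$ on $[-R,R]$ and vanish outside $\mathcal I=[-R-1,R+1]$. Write $\clip(v)=\min\{1,\max\{0,v\}\}$.

For $0<\theta\le1$, the \emph{random neuron with threshold $\theta$} has $\omega=(a,\phi)$ uniform on $\mathcal I\times[0,1)$. Its spike value and its ramp function are
\[
\beta=|\mathcal I|\,\theta\sum_{j\ge0}g''(a-j\theta),\qquad r(z)=\beta\clip\Big(\frac{z-a}\theta\Big).
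\]
The sum has at most $C/\theta$ nonzero terms, so $|\beta|\le C$.

\begin{lemma}\label{lem:neuron}
Let the random neuron receive inputs $\zeta(t)\in[-R,R]$ with $|\zeta(t)-\bar\zeta|\le\kappa$ for all $t$. Then:
\begin{enumerate}
\item[(a)] $|\E s(t)-f(\zeta(t))|\le C\kappa$.
\item[(b)] $|\E\bar s-f(\bar\zeta)|\le C\kappa^2/\theta$.
\item[(c)] $\E(\bar s-r(\bar\zeta))^2\le C(\theta+\kappa)(T^{-2}+\kappa^2/\theta^2)$.
\item[(d)] If $s'$ is the response of the same neuron to another sequence, and both sequences lie in an interval of length $H$, then $\E(s(t)-s'(t'))^2\le C(H+\theta)$.
\item[(e)] $\E(r(z)-r(z'))^2\le C|z-z'|^2/\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|z|\le R$, the formula for $r(z)$ vanishes when $a\notin\mathcal I$. Since $\sum_{j\ge0}\theta\clip((v-j\theta)/\theta)=v_+$, a change of variables gives
\begin{equation}\label{eq:unbiased}
\E r(z)=\int g''(a)(z-a)_+\,da=f(z).
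\end{equation}
Put $J(t)=(\zeta(t)-a)/\theta$. The number $n(t)$ of spikes up to time $t$ is the median of $n(t-1)$, $n(t-1)+1$ and $\lfloor\phi+\sum_{t'\le t}J(t')\rfloor$. Hence it is nondecreasing in each input. If all $J(t)$ lie in the same one of $(-\infty,0]$, $[0,1]$, $[1,\infty)$, then
\begin{equation}\label{eq:count}
n(t)=\Big\lfloor\phi+\sum_{t'\le t}\clip J(t')\Big\rfloor .
\end{equation}
This applies unless $a$ or $a+\theta$ is within $\kappa$ of $\bar\zeta$, an exceptional event of probability at most $C\kappa$. Outside that event, $\E_\phi\lfloor\phi+v\rfloor=v$ gives $\E_\phi s(t)=r(\zeta(t))$ and $\E_\phi\bar s=r(\bar\zeta)$. With \eqref{eq:unbiased}, this proves (a).

For every $a$, monotonicity places $n(T)$ between the two numbers $\lfloor\phi+T\clip(\bar J\pm\kappa/\theta)\rfloor$. So $|\E_\phi\bar s-r(\bar\zeta)|\le C\kappa/\theta$ on the exceptional event, which proves (b). Also $|\bar s-r(\bar\zeta)|\le C(1/T+\kappa/\theta)$, and this difference vanishes unless $a\in[\bar\zeta-\theta-\kappa,\bar\zeta+\kappa]$. This proves (c).

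In (d), for $a$ outside an interval of length $H+\theta$, either both responses are silent or both fire at every step. In (e), the difference of the two clipped functions is at most $|z-z'|/\theta$ in absolute value and has $L^1(da)$ norm $|z-z'|$.
\end{proof}

The next lemma selects one value of $\omega$ for most neurons. Its constants are absolute.

\begin{lemma}\label{lem:select}
Let $V_1,\dots,V_n$ be measurable maps from a probability space to $[-1,1]^m$. Let $\Psi$ be a finite family of \emph{tests}, each an $n$-tuple $\psi=(\psi_i)$ of measurable functions with values in $[-1,1]$. Put $p=\log(100(n+m+|\Psi|))$. There are a set $J\subset\{1,\dots,n\}$ with $n-|J|\le Cmp^2$, points $\omega_i$, and numbers $|\lambda_i|\le3$ such that
\begin{align*}
\Big\|\sum_{i\in J}\big(\lambda_iV_i(\omega_i)-\E V_i\big)\Big\|_\infty&\le Cp,\\
\Big|\sum_{i\in J}\big(\lambda_i\psi_i(\omega_i)-\E\psi_i\big)\Big|&\le Cp\Big(1+\sum_i\E\psi_i^2\Big)^{1/2}\qquad(\psi\in\Psi).
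\end{align*}
\end{lemma}
\begin{proof}
\emph{Choice of $J$.} Let $\tau=c/p$ with $c>0$ small. Write $K_i=\E V_iV_i^\top$ and $K_J=I+\sum_{i\in J}K_i$. Start with all indices. As long as some $i\in J$ has $\tr(K_J^{-1}K_i)>\tau$, remove it. Since $\det(I-M)\le e^{-\tr M}$ for $0\preceq M\preceq I$, each removal lowers $\log\det K_J$ by at least $\tau$. This quantity lies in $[0,m\log(1+n)]$, so there are at most $Cmp^2$ removals. Let $K$ be the final $K_J$ and put $q_i=V_i^\top K^{-1}V_i$. Then $\E q_i\le\tau$ for $i\in J$.

\emph{Sampling.} For $i\in J$, draw $\omega_i$ independently with density
\[
\pi_i=\frac{1+q_i/\tau}{1+\E q_i/\tau}\ \ge\ \max\Big\{\frac12,\ \frac{q_i}{2\tau},\ \sqrt{\frac{q_i}\tau}\Big\}.
\]
Below, functions are evaluated at $\omega_i$, while $\E$ still refers to the original law. Split $J$ into $J_1,J_2$ by independent fair coins. For $k=1,2$ set
\[
\hat K_k=I+\sum_{i\in J_k}\frac{V_iV_i^\top}{\pi_i},\qquad \varepsilon_k=\sum_{i\in J_k}\Big(\frac{V_i}{\pi_i}-\E V_i\Big).
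\]
We use the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}: if a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\varrho$ has mean $\succeq\mu I$, then the sum is $\succeq\mu I/2$ except with probability $me^{-\mu/(8\varrho)}$. Apply it to $K^{-1/2}\hat K_kK^{-1/2}$, with the deterministic term $K^{-1}$ cut into small pieces. Here $\varrho=2\tau$ and $\mu=1/2$. Thus $\hat K_k\succeq K/4$ except with probability $e^{-p}$.

Let $k'$ be the other group, and condition on the split and on the samples in $J_k$. For fixed $y$, the variable $y^\top\varepsilon_{k'}$ is a centered independent sum. Its variance is at most $2y^\top Ky$, and its terms are bounded by $2(\tau y^\top Ky)^{1/2}$. By Bernstein's inequality, $|y^\top\varepsilon_{k'}|\le C(p\,y^\top Ky)^{1/2}$ except with probability $2e^{-p}$, with $C$ independent of $c\le1$. Take $y=\hat K_k^{-1}v$, where $v$ is determined by the conditioning. When $\hat K_k\succeq K/4$, the bound gives
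\begin{equation}\label{eq:cross}
|v^\top\hat K_k^{-1}\varepsilon_{k'}|\le C\big(p\,v^\top\hat K_k^{-1}v\big)^{1/2}.
\end{equation}
We use three kinds of $v$:
\begin{enumerate}
\item coordinate vectors, for which $v^\top\hat K_k^{-1}v\le1$;
\item $v=V_i/\pi_i$ with $i\in J_k$, for which $v^\top\hat K_k^{-1}v\le4q_i/\pi_i^2\le4\tau$;
\item $v=\sum_{i\in J_k}\psi_iV_i/\pi_i$, for which $v^\top\hat K_k^{-1}v\le\sum_{i\in J}\psi_i^2/\pi_i$, because $M^\top(I+MM^\top)^{-1}M\preceq I$ for every matrix $M$.
\end{enumerate}
For each test, Bernstein's inequality also gives
\begin{equation}\label{eq:bern}
\sum_{i\in J}\frac{\psi_i^2}{\pi_i}\le2\sum_i\E\psi_i^2+Cp,\qquad \Big|\sum_{i\in J}\Big(\frac{\psi_i}{\pi_i}-\E\psi_i\Big)\Big|\le Cp\Big(1+\sum_i\E\psi_i^2\Big)^{1/2},
\end{equation}
each except with probability $2e^{-p}$. By the choice of $p$, some outcome satisfies all these bounds.

\emph{Correction.} For $i\in J_k$ put $\lambda_i=\pi_i^{-1}(1-V_i^\top\hat K_k^{-1}\varepsilon_{k'})$. The second case of \eqref{eq:cross} gives $|\lambda_i|\le3$ if $c$ is small. Direct substitution gives
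\[
\sum_{i\in J}(\lambda_iV_i-\E V_i)=\hat K_1^{-1}\varepsilon_2+\hat K_2^{-1}\varepsilon_1,
\]
which the first case bounds. The third case and \eqref{eq:bern} bound the tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $N\ge C(\Lambda\log N)^C$ for any fixed $C$. Otherwise, setting all $\beta=0$ gives error $O(1)\lesssim1/N$. Define
\[
\theta_n=\min\{1,n^{-1/d}T^{2/3}\},\qquad\text{so that}\qquad 1/N\le\theta_N\le\theta_n,\quad n\theta_n\le N\theta_N\quad(n\le N).
\]
Let $G_i\at l=N\,\partial u/\partial h_i\at l$, evaluated along the ANN. Thus $G_i\at L$ is $N$ times column $i$ of $W\at{L+1}$, and $G_i\at{l-1}=\sum_jG_j\at lf'(z_j\at l)W\at l_{ji}$. By the chain rule, all $z_i\at l$ and $G_i\at l$ have $C^2(\Omega)$ norms $\lesssim1$.

Put $\delta\at l(x,t)=\zeta\at l(x,t)-z\at l(x)$. We calibrate the layers in order and maintain, for all $i,x,x',t,t'$,
\begin{equation}\label{eq:ind}
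|\delta_i\at l(x,t)|\lesssim N^{-1/2},\qquad |\delta_i\at l(x,t)-\delta_i\at l(x',t')|\lesssim\Big(\frac{|x-x'|+\theta_N}N\Big)^{1/2}.
\end{equation}
This holds for $l=1$, where $\delta\at1=0$. Assume it for layer $l$, with all earlier layers fixed, and drop the superscript. The inputs then lie in $[-R,R]$, and Lemma~\ref{lem:neuron} applies with $\kappa\lesssim(\theta_N/N)^{1/2}\le\theta_N$.

\medskip\noindent\emph{Step 1: one round.} The layer is calibrated in rounds. Let $P\lesssim1$ be a large quantity, fixed in Step 3, and suppose $n\ge P$ neurons remain. Regard each of them as a random neuron with threshold $\theta=\theta_n$. Let $\Pi$ be piecewise multilinear interpolation on the uniform grid in $\Omega$ with mesh
\[
H=\lfloor(n/P)^{1/d}\rfloor^{-1}\lesssim n^{-1/d}\le\theta .
\]
Put $X_i(x)=G_i(x)\bar s_i(x)$. Let $V_i$ list the components of $X_i$ at the grid nodes, so its dimension is $m\le2^d\Lambda n/P$. As tests, for all $j,x,x',t,t'$, take
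\begin{equation}\label{eq:tests}
NW\at{l+1}_{ji}s_i(x,t),\qquad NW\at{l+1}_{ji}\big(s_i(x,t)-s_i(x',t')\big),\qquad (X_i-\Pi X_i)(x),
\end{equation}
the last one componentwise. The $V_i$ and the tests have size $\lesssim1$. We claim that the second moments of the tests are, respectively,
\begin{equation}\label{eq:moments}
\lesssim1,\qquad\lesssim|x-x'|+\theta,\qquad\lesssim\frac\theta{T^2}+\frac{H^3}{\theta^2}+\frac1N.
\end{equation}
The first bound is clear. The second follows from Lemma~\ref{lem:neuron}(d), since by \eqref{eq:ind} the two input sequences lie in an interval of length $\lesssim|x-x'|+\theta_N$.

For the third, let $Q$ be a grid cube containing $x$. For $y\in Q$ put $F(y)=G_i(y)\,r(z_i(y)+\bar\delta_i(x))$. Lemma~\ref{lem:neuron}(c),(e) and \eqref{eq:ind} give
\[
\E|X_i(y)-F(y)|^2\lesssim\frac\theta{T^2}+\frac{\kappa^2}\theta+\frac{H+\theta_N}{N\theta}\lesssim\frac\theta{T^2}+\frac1N .
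\]
Since $\Pi$ takes convex combinations of values in $Q$, it remains to bound $F-\Pi F$. The argument of $r$ ranges over an interval of length $\lesssim H$. With probability $\lesssim H$, this interval contains $a$ or $a+\theta$, and then the Lipschitz bound gives $|F-\Pi F|\lesssim H/\theta$. With probability $\lesssim\theta$, it lies inside $(a,a+\theta)$, and then the $C^2$ bound gives $|F-\Pi F|\lesssim H^2/\theta$. Otherwise $r$ is constant on it and $|F-\Pi F|\lesssim H^2$. The mean square is $\lesssim H^3/\theta^2$, which proves \eqref{eq:moments}.

\medskip\noindent\emph{Step 2: finitely many tests suffice.} In the first layer only, we run each random neuron with $a$ and $\phi$ rounded down to multiples of $N^{-5}$, leaving $\beta$ unchanged. The argument of the floor in \eqref{eq:count} moves by at most $N^{-5}(1+T/\theta)\le2N^{-3}$. At any fixed $x$, the spike train therefore changes with probability at most $4N^{-2}$. This affects the first and second moments used here by $\lesssim N^{-2}$, which all our estimates absorb.

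By \eqref{eq:count}, the spike trains of all possible rounded first-layer neurons, with all thresholds $\theta_1,\dots,\theta_N$, are determined by at most $N^C$ affine inequalities in $\gamma(x)\in\R^D$. Any $M$ such inequalities have at most $(M+1)^D$ truth patterns. So $\Omega$ splits into at most $N^{CD}$ classes, on each of which the functions $\omega\mapsto s_i(x,t;\omega)$ do not depend on $x$. The same classes work in later layers, which see $x$ only through the first-layer spikes.

Within a class, the tests depend on $x$ only through $G_i(x)$ and the interpolation weights. These have Lipschitz constants $\lesssim N$. Hence there is a finite subfamily $\Psi$ with $\log|\Psi|\lesssim1$, uniformly in $P$, that approximates every test to within $1/N$ for all $i$ and $\omega$. Since $|\lambda_i|\le3$, the conclusion of Lemma~\ref{lem:select} for $\Psi$ extends to all tests.

\medskip\noindent\emph{Step 3: all rounds.} Apply Lemma~\ref{lem:select}, after rescaling by a factor $\lesssim1$. Choose $P\ge2^d\Lambda$ so large that $Cmp^2\le n/2$. Fix each neuron $i\in J$ with threshold $\theta_n$, parameters $\omega_i$ and spike value $\lambda_i\beta(\omega_i)$. The other neurons pass, untouched, to the next round. After $O(\log N)$ rounds fewer than $P$ neurons remain, and we give them spike value $0$. All spike values are at most $C$ in absolute value.

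Write $s_i^*$ for the calibrated output. Let $\E s_i$ refer to the random neuron with the threshold used when $i$ was fixed, or with threshold $1$ if $i$ was silenced. Silenced neurons contribute $\lesssim1$ to each test sum. By \eqref{eq:moments}, the third test contributes in one round
\[
\lesssim\Big(1+\frac{n\theta_n}{T^2}+\frac{n^{1-3/d}}{\theta_n^2}\Big)^{1/2}\le C\big(1+n^{1-1/d}T^{-4/3}+n^{1-3/d}\big)^{1/2}\le CN\Err_d(N,T).
\]
The last inequality uses $n^{1-3/d}\le1+N^{1-3/d}$. The interpolated part $\Pi X_i$ contributes $\lesssim1$, by the bound for the $V_i$. Summing over rounds, with $e_i=\bar s_i^*-\E\bar s_i$, we obtain
\begin{equation}\label{eq:layer}
\sup_{x\in\Omega}\Big\|\frac1N\sum_iG_i(x)e_i(x)\Big\|_\infty\lesssim\Err_d(N,T).
\end{equation}

\medskip\noindent\emph{Step 4: closing the induction.} Decompose
\[
\delta_j\at{l+1}=\sum_iW\at{l+1}_{ji}(s_i^*-\E s_i)+\sum_iW\at{l+1}_{ji}\big(\E s_i-f(z_i)\big).
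\]
The first sum satisfies both bounds in \eqref{eq:ind}. This follows from the first two tests, from \eqref{eq:moments}, and from $1\le n\theta_n\le N\theta_N$.

In the second sum, Lemma~\ref{lem:neuron}(a) replaces $\E s_i-f(z_i)$ by $f(z_i+\delta_i)-f(z_i)$, with error $\lesssim(\theta_N/N)^{1/2}$. The function $f(z+\delta)-f(z)$ is $O(|\delta|)$, its derivative in $z$ is $O(|\delta|)$, and its derivative in $\delta$ is $O(1)$. Since $\sum_i|W\at{l+1}_{ji}|\le B$, the second sum also satisfies \eqref{eq:ind}.

\medskip\noindent\emph{Step 5: the output.} By Lemma~\ref{lem:neuron}(b), \eqref{eq:ind} and Taylor's formula,
\[
\big|\bar s_i^*-h_i-f'(z_i)\bar\delta_i-e_i\big|\lesssim1/N .
\]
Insert this in $\bar\delta\at{l+1}=W\at{l+1}(\bar s^{*(l)}-h\at l)$ and unroll from $\bar u-u=\bar\delta\at{L+1}$. The result is
\[
\Big\|\bar u-u-\sum_{l=1}^L\frac1N\sum_iG_i\at le_i\at l\Big\|_\infty\lesssim\frac1N .
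\]
Together with \eqref{eq:layer}, this proves the theorem.
\end{proof}

\subsection*{B. The lower bounds}
A \emph{staircase} is a function $y(z)=\alpha\sum_{j=1}^n\mathbf 1[z\ge t_j]$ with equally spaced jumps $t_j=t_1+(j-1)\eta$. By \eqref{eq:count}, the average output of a first-layer neuron is a staircase in its pre-activation, with $n=T$ and $\alpha=\beta/T$. Write $\Delta_\tau y(z)=y(z+\tau)-y(z)$. Counting jumps in adjacent intervals shows that
\begin{equation}\label{eq:flat}
|\Delta_\tau^2y(z)|\le|\alpha|\qquad\text{if }[z,z+2\tau]\text{ contains neither }t_1\text{ nor }t_n .
\end{equation}

\begin{lemma}\label{lem:one}
If $f\in C^2$ and $f''$ does not vanish on a nondegenerate compact interval, then on that interval $f$ is at positive uniform distance from the set of staircases plus constants.
\end{lemma}
\begin{proof}
Suppose a staircase plus a constant is within $\varepsilon$ of $f$. Fix three disjoint closed subintervals in the interior. One of them contains neither $t_1$ nor $t_n$. Either it contains no jump, or $|\alpha|\le2\varepsilon$ by continuity of $f$. By \eqref{eq:flat}, the second difference of $f$ across it is at most $6\varepsilon$ in absolute value. That second difference is one of three fixed nonzero numbers.
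\end{proof}

From now on $f$ is as in Theorem~\ref{thm:lower}. After a shift of the biases, we may assume that $f''\ne0$ on $[-h,h]$ for some $0<h\le1$. Put $c_1=|\Delta_h^2f(-h)|/4>0$ and $Z=d+7$.

We will inspect only pre-activations in $[-3Z,3Z]$. Deleting jumps outside this interval changes the responses there by constants. We therefore consider staircases with all jumps in $[-3Z,3Z]$, with $0\le n\le T$, and with $|\alpha|n\le A$. Call such a staircase \emph{active} if $|\Delta_h^2y(-h)|\ge c_1$. By monotonicity, an active staircase satisfies
\begin{equation}\label{eq:active}
c_1\le|y(h)-y(-h)|\le|\alpha|n\le A .
\end{equation}
Constants now depend on $f,d,A$ and on a difference order $m\ge2$, but never on $N$ or $T$. For small $\rho>0$, let $\tau$ be uniform on $[\rho,2\rho]$ and set
\[
\sigma^2=\rho T^{-4/3}+\rho^3 .
\]
We use the elementary bound, valid for each integer $k\ge1$,
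\begin{equation}\label{eq:mult}
\E_\tau|e^{i\tau\xi}-1|^k\ge c(k)\min\{1,\rho|\xi|\}^k .
\end{equation}

\begin{lemma}\label{lem:stair}
For all sufficiently small $\rho$, every active staircase $y$ has a number $S\in[c\sigma,C]$ such that
\[
\sup_{\tau\in[\rho,2\rho]}\|\Delta_\tau^2y\|_{L^2(\R)}\le CS,\qquad \E_\tau\|\Delta_\tau^my\|_{L^2[-3,3]}^2\ge cS^2 .
\]
\end{lemma}
\begin{proof}
\emph{Case 1: $n=1$ or $\eta>2m\rho$.} Take $S^2=\alpha^2n\rho$. The differences of the individual jumps have disjoint supports, and each has squared norm comparable to $\alpha^2\rho$. By \eqref{eq:active}, at least $c_1n/A$ jumps lie in $[-h,h]$. This gives both inequalities. Moreover $c_1^2\rho/n\le S^2\le A^2\rho$ and $n\le\min\{T,C/\rho\}$, so $c\sigma\le S\le C$.

\emph{Case 2: $n\ge2$ and $\eta\le2m\rho$.} Put $\ell=n\eta\le12Z$ and take
\[
S^2=\frac\ell{n^2}+\rho\min\{1,\rho/\ell\}^2\le C .
\]
If $\ell\le\rho$, then $S^2\ge\rho$. Otherwise $S^2\ge\ell/T^2+\rho^3/\ell^2$. This is at least $c\rho^3$, and it is also at least $(\ell/T^2)^{2/3}(\rho^3/\ell^2)^{1/3}=\rho T^{-4/3}$. So $S\ge c\sigma$.

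Compare $y$ with the ramp that goes linearly from $0$ to $\alpha n$ over $[t_1,t_1+\ell]$. Their difference has squared norm at most $\alpha^2\ell\le A^2\ell/n^2$. The second difference of the ramp is at most $C\min\{1,\rho/\ell\}$ in absolute value, and is supported on two intervals of length $2\tau$. This proves the upper bound.

For the lower bound, one of $t_1,t_n$ lies in $[-h,h]$. Indeed, otherwise activity and \eqref{eq:flat} force $\ell\ge2h$ and $|\alpha|\ge c_1$. Then $2h\le n\eta\le2m\rho A/c_1$, which is false for small $\rho$. By reflection we may assume $t_1\in[-h,h]$. The regions used below lie in $[-2,2]$, so the shift by $m\tau$ caused by reflection is harmless.

For $0\le v<\tau$ we have
\[
|\Delta_\tau^my(t_1+v-m\tau)|=|y(t_1+v)|\ge c_1\min\{1,v/\ell\}.
\]
Squaring and integrating over $v\in[\rho/2,\rho]$ gives $c\rho\min\{1,\rho/\ell\}^2$. This suffices if $\ell\le20m\rho$.

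If $\ell>20m\rho$, consider also the interval $[t_1,t_1+\min\{1,\ell/2\}]$. There $\Delta_\tau^my$ equals $-\alpha$ times the $m$th difference of the fractional part of $(z-t_1)/\eta$. That function has period $\eta$, and its first Fourier coefficient has modulus $|e^{2\pi i\tau/\eta}-1|^m/(2\pi)$. The interval contains at least $c\ell/\eta$ full periods. Bessel's inequality and \eqref{eq:mult} give a mean squared norm of at least $c\alpha^2\ell\ge c'\ell/n^2$.
\end{proof}

The following small-ball estimate uses Esseen's method of characteristic functions.

\begin{lemma}\label{lem:ball}
Let $Y_1,\dots,Y_n$ be independent random vectors in a real separable Hilbert space. Suppose that $\|Y_i\|\le C_0$, $\E\|Y_i-\E Y_i\|^2\ge1/C_0$, and $\E\langle v,Y_i\rangle^2\le C_0\|v\|^2/n$ for all $v$. Then there is $c=c(C_0)>0$ such that, for every fixed $v_0$,
\[
\mathbb P\Big(\Big\|v_0+\sum_iY_i\Big\|^2\le cn\Big)\le2e^{-cn}.
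\]
\end{lemma}
\begin{proof}
Project to a finite-dimensional subspace that retains half of each variance. Let $g$ be a standard Gaussian vector there, let $Y_i'$ be independent copies of $Y_i$, and put
\[
\Phi(g)=\sum_i\E_Y\big(1-\cos\langle g,Y_i-Y_i'\rangle\big).
\]
Then $\E_g\Phi=\sum_i\E(1-e^{-\|Y_i-Y_i'\|^2/2})\ge c'n$, and $\Phi$ is $C\sqrt n$-Lipschitz. Gaussian concentration, $\mathbb P(\Phi\le\E\Phi-t)\le e^{-t^2/(2\operatorname{Lip}(\Phi)^2)}$, gives $\Phi\ge c'n/2$ except with probability $e^{-c''n}$.

The $i$th term of $\Phi$ equals $1-|\chi_i(g)|^2$, where $\chi_i$ is the characteristic function of $Y_i$. Hence
\[
\E e^{-\|v_0+\sum_iY_i\|^2/2}\le\E_g\prod_i|\chi_i(g)|\le\E_ge^{-\Phi(g)/2}\le2e^{-c'''n}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider first $u(x)=N^{-1}f(h(2x_1-1))$, with all other output weights zero. By Lemma~\ref{lem:one}, every calibration has error at least $c/N$. It remains to obtain the first two terms of the rate; for given $N$ and $T$ we then use whichever network gives the larger bound.

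We take $u=N^{-1}\sum_if(z_i)$. On the regions inspected below, $\bar u=N^{-1}\sum_iy_i(z_i)$ up to a constant. Call $(y_1,\dots,y_N)$ \emph{admissible} if at least $c_1N/A$ of its members are active. Our networks will have three inputs at which all $z_i$ equal $-h$, $0$ and $h$, respectively. If the error is at most $c_1/2$, then $|N^{-1}\sum_i\Delta_h^2y_i(-h)|\ge2c_1$. Each term is at most $A$ in absolute value, so the tuple is admissible. We may therefore restrict to admissible tuples.

Let $U=[-1/2,1/2]^d$, and let $(w,b)\in[Z,2Z]\times[0,1]^{d-1}\times[0,1]$. Then $|w\cdot x+b|\le3Z$ on $[-1,1]^d$. Along every line through $U$ in the direction $x_1$, the function $w\cdot x+b$ covers $[-3,3]$. So for any $F\in L^2(\R)$,
\begin{equation}\label{eq:ridge}
c\|F\|_{L^2[-3,3]}\le\|F(w\cdot x+b)\|_{L^2(U)}\le\|F\|_{L^2(\R)}.
\end{equation}

\medskip\noindent\emph{Part (i): the network.} Let $\rho=N^{-1/d}$, $m=d+2$, and $M=\lceil C_1\log^2N\rceil$ with $C_1$ large. Cut $\Omega$ along $x_1$ into $M+1$ equal pieces, and call their middle halves slabs $0,\dots,M$. Let $x^{[p]}$ be the affine coordinates that map slab $p$ onto $[-1,1]^d$. Let $\chi_p(x_1)$ be a rescaled smooth cutoff, supported in piece $p$ and equal to $1$ on its slab. Take $\gamma=(\chi_p,\chi_px^{[p]})_{p=0}^M$.

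These features allow a separate affine function on each slab. On slab $0$ put $z_i=x_1^{[0]}$ for all $i$. On every other slab put $z_i=w\cdot x^{[p]}+b$, with $(w,b)$ uniform in the box above, independently for each $i$ and $p$. Since $\|x^{[p]}\|_\infty\le2$ on piece $p$, the network is $(B,CM^2)$-regular with $B=B(f,d)$.

\medskip\noindent\emph{One neuron on one slab.} Fix a slab $p\ge1$ and use its local coordinates. For a fixed staircase $y$ define
\[
Y(x)=(\Delta_\tau^my)(w\cdot x+b),\qquad x\in U,\qquad\tau=\rho w_1/Z .
\]
Thus $\tau$ is uniform on $[\rho,2\rho]$, and $Y$ is the $m$th difference of $y(w\cdot x+b)$ with step $\rho/Z$ in $x_1$. If $y$ is active, then Lemma~\ref{lem:stair} and \eqref{eq:ridge} give $\|Y\|\le CS$ and $\E\|Y\|^2\ge cS^2$ in $L^2(U)$.

Put $\hat y(\xi)=\alpha(i\xi)^{-1}\sum_je^{-i\xi t_j}$, so that $\Delta_\tau^ky$ has Fourier transform $(e^{i\tau\xi}-1)^k\hat y(\xi)$ for $k\ge1$. Let $v\in L^2(U)$ be a real unit vector, extended by zero. The density of $(w,b)$ is bounded. Plancherel's theorem, first in $b$ and then in $w$, gives
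\begin{align*}
\E\langle v,Y\rangle^2&\le C\int|\hat y(\xi)|^2\min\{1,\rho|\xi|\}^{2m}\int_{\R^d}|\hat v(\xi w)|^2\,dw\,d\xi\\
&\le C\int|\hat y(\xi)|^2\min\{1,\rho|\xi|\}^{2m}|\xi|^{-d}\,d\xi\\
&\le C\rho^d\int|\hat y(\xi)|^2\min\{1,\rho|\xi|\}^4\,d\xi\ \le\ C\rho^d\,\E_\tau\|\Delta_\tau^2y\|_{L^2(\R)}^2\ \le\ \frac{CS^2}N .
\end{align*}
We used $2m-d\ge4$, then \eqref{eq:mult}, then Lemma~\ref{lem:stair}. In particular $\|\E Y\|^2\le CS^2/N$, so $\E\|Y-\E Y\|^2\ge cS^2$ for large $N$.

\medskip\noindent\emph{All calibrations.} Fix an admissible tuple. The values $S$ of its active members occupy $O(\log N)$ dyadic ranges, because $\sigma\ge N^{-3/2}$. So at least $cN/\log N$ of them lie in one range $[s,2s]$ with $s\ge c\sigma$. Condition on the other neurons and apply Lemma~\ref{lem:ball} to these $Y_i/s$. On each slab $p\ge1$,
\begin{equation}\label{eq:large}
\Big\|\sum_{i=1}^NY_i\Big\|_{L^2(U)}\ge c\sigma\sqrt{N/\log N}
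\end{equation}
except with probability $2e^{-cN/\log N}$. The slabs are independent. For large $N$, the probability that \eqref{eq:large} fails on all of them is therefore at most $e^{-c'C_1N\log N}$.

Our staircases can be covered by $N^C$ balls of radius $N^{-4}$ in $L^2[-3Z,3Z]$, whatever $T$ is. For $n\le N^5$, it suffices to list $n$ and to discretize $\alpha n$, $t_1$ and $t_n$. For larger $n$, the staircase is uniformly within $AN^{-5}$ of a ramp, whose three parameters we discretize. The admissible tuples thus have a net of at most $N^{CN}$ admissible tuples, with radius $2N^{-4}$ in each member.

Take $C_1$ large. By a union bound, there is a choice of weights for which every tuple in the net satisfies \eqref{eq:large} on some slab. Passing from a net point to a tuple that it approximates changes $\sum_iY_i$ by at most $CN^{-3}$ in $L^2(U)$. So, with a smaller $c$, the same holds for every admissible tuple.

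If a calibration has error $\varepsilon$, then $|\sum_iY_i|\le CN(\varepsilon+\rho^m)$ on every slab, because the $m$th differences of $u$ are $O(\rho^m)$ in local coordinates. The term $N\rho^m=\rho^2\le\sigma$ is negligible in \eqref{eq:large}. Hence
\[
\varepsilon\ge\frac{c\sigma}{\sqrt{N\log N}}\ge\frac{c'}{\sqrt{\log N}}\Big(N^{-\frac12-\frac1{2d}}T^{-\frac23}+N^{-\frac12-\frac3{2d}}\Big).
\]

\medskip\noindent\emph{Part (ii).} Identify $\Omega$ affinely with $[-1,1]^d$ and write $x=(x_1,x')$. Put $z_i=Zx_1+w_i\cdot x'$, where the points $w_i\in[0,1]^{d-1}$ are separated by $\rho_0=cN^{-1/(d-1)}$. The three special inputs lie on the axis $x'=0$. Take $\rho=N^{-\epsilon/2}\rho_0$ and $m=\lceil16/\epsilon\rceil$. Put $Y_i=(\Delta_\tau^my_i)(z_i)$, with the same $\tau$ for all $i$. Let $\chi\ge0$ be smooth, equal to $1$ on $U$, and supported in $[-3/4,3/4]^d$.

For $i\ne j$, let $e'=(w_i-w_j)/|w_i-w_j|^2$ and $e=(-w_j\cdot e'/Z,\,e')$. Along $e$, the function $z_j$ is constant and $z_i$ increases at unit rate. Also $|e|\le C/\rho_0$. Moving the differences onto $\chi$ gives
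\[
\Big|\int\chi Y_iY_j\Big|=\Big|\int(\Delta_{-\tau e}^m\chi)\,y_i(z_i)\,Y_j\Big|\le C(\rho/\rho_0)^m\le CN^{-8}.
\]
For an admissible tuple, Lemma~\ref{lem:stair} and \eqref{eq:ridge} give $\E_\tau\sum_i\int\chi Y_i^2\ge cN\sigma^2$. Since $N\sigma^2\ge N\rho^3\ge cN^{-5}$, the cross terms are negligible. The sum $\sum_iY_i$ is $N$ times the $m$th difference of $\bar u$ with step $\tau/Z$ in $x_1$. A calibration with error $\varepsilon$ therefore satisfies
\[
cN\sigma^2\le\E_\tau\int\chi\Big(\sum_iY_i\Big)^2\le CN^2(\varepsilon+\rho^m)^2 .
\]
As $\rho^m\le N^{-8}$, we get $\varepsilon\ge c\sigma/\sqrt N$. Finally, $\sigma\ge N^{-\epsilon}(\rho_0T^{-4/3}+\rho_0^3)^{1/2}$, which gives the first two terms of $\Err_{d-1}$ with the stated loss.
\end{proof}

\subsection*{C. Weight calibration}
\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
For each neuron draw an independent $\xi$ with $\mathbb P(\xi\le z)=(1+\tanh z)/2$. Take $(\theta,a,\phi,\beta)=(1,\xi-1,0,2)$, so that the neuron fires exactly when its input is at least $\xi$. Subtract $W\at{l+1}P_l\mathbf 1$ from $b\at{l+1}$.

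Then $s\at l-\mathbf 1=\tanh\zeta\at l+e\at l$. Given $x$ and the earlier layers, the coordinates of $e\at l$ are independent and centered, with variance at most $1$. Hence $\E\|P_le\at l\|_2^2\le k$. Moreover,
\[
\zeta\at{l+1}-z\at{l+1}=W\at{l+1}\Big[P_l\big(\tanh\zeta\at l-\tanh z\at l\big)+P_le\at l-(I-P_l)h\at l\Big].
\]
Put $D_l^2=\E\int\|\zeta\at l-z\at l\|_2^2\,d\mu$. Then $D_1=0$ and $D_{l+1}\le\|W\at{l+1}\|(D_l+\sqrt k+\epsilon\sqrt N)$. So $D_{L+1}\le C(\sqrt{k/N}+\epsilon)$, and some outcome has error at most $D_{L+1}$.

Under the additional assumptions, each $h\at l:\Omega\to\R^N$ is $C\sqrt N$-Lipschitz. Let $P_l$ project onto the span of its values at a uniform grid with $k$ points. Then one can take $\epsilon\le Ck^{-1/d}$. Choosing $k$ of order $N^{d/(d+2)}$ completes the proof.
\end{proof}

\end{document}
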